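# ON CONVEX QUADRATICS NO CONSTANT STEPSIZE REACHES A LOWER VALUE THAN THE CAUCHY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy algorithm with exact line search is compared with the gradient method with a constant stepsize, on the same strictly convex quadratic function, from the same point and after the same number of iterations. We prove that the Cauchy iterate never has the larger objective value, even if the constant stepsize is chosen with full knowledge of the problem and of the number of iterations. Its $l_2$ distance to the minimizer is at most $2/\sqrt3$ times that of the other iterate, for every stepsize in $(0,2/\lambda_n]$, where $\lambda_n$ is the largest eigenvalue of the hessian. This factor cannot be lowered to $1.12$. We also prove that steepest descent for the Rayleigh quotient of a symmetric matrix gives, at every iteration, a value no larger than that of the power method with any fixed shift and the same starting vector.

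**Key words.** Cauchy method, exact line search, constant stepsize, divided differences, Rayleigh quotient.

## 1. Introduction

There are two classical ways to choose the stepsize in the gradient method. One can minimize the function along each direction, which gives the Cauchy algorithm, or one can fix a stepsize once and for all. We compare them on the function

$$f(x)=\tfrac12x^TQx+b^Tx, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We write $x^*$ for the minimizer, $\kappa=\lambda_n/\lambda_1$, and $\|x\|_Q=\sqrt{x^TQx}$. The Cauchy iterates are denoted by $x^k$, and the iterates with constant stepsize $\alpha>0$ by

$$y^0=x^0,\qquad y^{k+1}=y^k-\alpha\nabla f(y^k). \tag{2}$$

In the worst case the two methods tie in the norm $\|\cdot\|_Q$. The contraction factor is $(\kappa-1)/(\kappa+1)$ both for the exact search and for the stepsize $2/(\lambda_1+\lambda_n)$, see Ref. 4, 9. The corresponding bound on the objective values was extended to smooth strongly convex functions in Ref. 11. The limiting behavior of the Cauchy algorithm and its dependence on the starting point are studied in Ref. 1, 14, 15.

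The $l_2$ norm was considered by Karas, da Mota and Ribeiro in Ref. 10. They proved that an exact step multiplies $\|x^k-x^*\|_2$ by at most $\sqrt{1-1/\kappa}$. They also asked whether the factor $(\kappa-1)/(\kappa+1)$ of the best constant stepsize remains valid for an exact step, and found an example where it does not. For large $\kappa$, their bound requires about four times as many iterations as the bound for (2).

Behind their question lies a more basic one, which concerns the two sequences rather than their bounds. *Can a well chosen constant stepsize overtake the Cauchy algorithm on some problem?* The exact search is best in the first iteration by definition. After that the methods are at different points, and the definition gives no further information. Suitably varying stepsizes, such as those of Ref. 2, can overtake it by a wide margin.

The closest result that we know comes from the theory of alternating projections. Bauschke, Deutsch, Hundal and Park, Ref. 3, proved that a line search never slows down the iteration of a selfadjoint, nonexpansive and *nonnegative* operator. Applied to $I-\alpha Q$, this settles the comparison of objective values for $\alpha\le1/\lambda_n$. When $\kappa>1$, that range excludes $2/(\lambda_1+\lambda_n)$ and the other long stepsizes that make tuning worthwhile.

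We show that no restriction is needed. For every function (1), every $x^0$ and every $N$,

$$f(x^N)\le f(y^N)\qquad\text{for all }\alpha>0. \tag{3}$$

Thus $\alpha$ may be the best stepsize for this particular $Q$, $x^0$ and $N$, even one for which (2) would later diverge. In the $l_2$ norm we prove that

$$\|x^N-x^*\|_2\le\frac2{\sqrt3}\,\|y^N-x^*\|_2\qquad\text{for all }\alpha\in(0,2/\lambda_n]. \tag{4}$$

So the loss observed in Ref. 10 does not accumulate. It stays below 16% over the whole run, whatever the dimension and the condition number.

The same phenomenon occurs in a nonconvex problem, the minimization of the Rayleigh quotient of a symmetric matrix. Steepest descent for this problem goes back to Ref. 7, 9, and sharp bounds on its rate are given in Ref. 12, 13. The role of (2) is played by the power method with a fixed shift, and we prove the analogue of (3) for every shift.

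The proofs use Newton interpolation at the reciprocals of the Cauchy stepsizes, each taken twice. Half of the terms vanish because consecutive gradients are orthogonal, and the others have a known sign. This is similar in spirit to the use of Gauss quadrature for conjugate gradients, Ref. 6.

Section 2 contains the sign property on which the proofs rest. We establish (3) in Section 3 and (4) in Section 4. The Rayleigh quotient is treated in Section 5. In Section 6 we use examples to examine the hypotheses and the constant in (4).

## 2. The sign of some divided differences

Let $\psi$ be a smooth function on an open interval. We denote by $\psi[t_0,\dots,t_m]$ its divided difference at points of this interval, which may be repeated. We use the following standard facts, see Ref. 5.

Newton's formula states that

$$\psi(\lambda)=\sum_{i=0}^{m-1}\psi[t_0,\dots,t_i]\prod_{l<i}(\lambda-t_l)+\psi[t_0,\dots,t_{m-1},\lambda]\prod_{l<m}(\lambda-t_l). \tag{5}$$

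By the Hermite-Genocchi formula, $m!\,\psi[t_0,\dots,t_m]$ is the average of $\psi^{(m)}(u_0t_0+\dots+u_mt_m)$ over the simplex $u_i\ge0$, $\sum u_i=1$. In particular, if $\psi$ is a polynomial of degree at most $m$, then $\psi[t_0,\dots,t_m]$ is its coefficient of $\lambda^m$.

For $m\ge1$, the Leibniz rule gives

$$\big((\lambda-t)\psi\big)[t_0,\dots,t_m]=(t_m-t)\,\psi[t_0,\dots,t_m]+\psi[t_0,\dots,t_{m-1}]. \tag{6}$$

Finally, the divided difference of $1/(\lambda-t)$ is $(-1)^m/\prod_i(t_i-t)$. Taking its value and its derivative at $t=0$, we obtain, for positive nodes and even $m$,

$$\lambda^{-1}[t_0,\dots,t_m]=\frac1{t_0\cdots t_m},\qquad \lambda^{-2}[t_0,\dots,t_m]=\frac1{t_0\cdots t_m}\sum_{i=0}^m\frac1{t_i}. \tag{7}$$

The divided differences of even order of $(\lambda-c)^{2N}$ are nonnegative. This is a form of Hunter's theorem on complete symmetric functions, Ref. 8. We need the property to survive division by $\lambda$ and by $\lambda^2$.

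**Lemma 2.1.** Let $N\ge1$, $c\in\mathbb R$, $s\in\{1,2\}$ and $\psi(\lambda)=(\lambda-c)^{2N}/\lambda^s$. If $0\le k\le N-1$ and $t_0,\dots,t_{2k}>0$, then

$$\psi[t_0,\dots,t_{2k}]\ge0.$$

When $c>0$, equality holds only if all the nodes are equal to $c$.

**Proof.** By the Hermite-Genocchi formula, it suffices to show that $\psi^{(2k)}\ge0$ on $(0,\infty)$ and that, when $c>0$, its only zero there is $c$. We have

$$\psi(\lambda)=\sum_{i=0}^{2N}\binom{2N}{i}(-c)^{2N-i}\lambda^{i-s}.$$

If $c\le0$, all coefficients are nonnegative. Every derivative of even order of an integer power of $\lambda$ is nonnegative on $(0,\infty)$, so this case is settled.

Let $c>0$. Differentiating $2k$ times removes exactly the powers $\lambda^0,\dots,\lambda^{2k-1}$, all of which occur in the sum. Hence $\psi^{(2k)}$ is a combination of $2N-2k+1$ distinct powers with nonzero coefficients. By Descartes' rule of signs, it has at most $2N-2k$ positive zeros, counted with multiplicity.

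The point $c$ is a zero of multiplicity $2N-2k$, so there is no other. This multiplicity is even, and therefore $\psi^{(2k)}$ does not change sign on $(0,\infty)$. Near $0$ it is dominated by the derivative of order $2k$ of $c^{2N}\lambda^{-s}$, which is positive. □

## 3. The comparison of objective values

After a translation and the addition of a constant, we have $x^*=0$ and $f(x)=\frac12x^TQx$. We keep this normalization in the lemmas and proofs of Sections 3 and 4.

**Algorithm 3.1.** Cauchy

> Data: $x^0\in\mathbb R^n$, $k=0$
> WHILE $g^k=\nabla f(x^k)\ne0$
> &emsp; $\alpha_k=(g^k)^Tg^k/(g^k)^TQg^k$
> &emsp; $x^{k+1}=x^k-\alpha_kg^k$
> &emsp; $k=k+1$
> END.

If the algorithm stops, all later iterates are taken equal to $x^*$. The stepsize $\alpha_k$ minimizes $f$ along $-g^k$, and so

$$(g^k)^Tg^{k+1}=0. \tag{8}$$

Suppose that $N\ge1$ steps are performed. For $0\le k<N$, define

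$$\beta_k=1/\alpha_k,\qquad z_{2k}=z_{2k+1}=\beta_k.$$

For $0\le k\le N$, let $B_k=\prod_{l<k}\beta_l^2$, so that $B_0=1$. The next lemma expresses an arbitrary function of the hessian through the Cauchy sequence.

**Lemma 3.1.** Let $\psi$ be smooth on $(0,\infty)$ and set $\psi_N(\lambda)=\psi[z_0,\dots,z_{2N-1},\lambda]$. Then

$$(g^0)^T\psi(Q)g^0=\sum_{k=0}^{N-1}B_k\,\psi[z_0,\dots,z_{2k}]\,\|g^k\|_2^2+B_N\,(g^N)^T\psi_N(Q)g^N. \tag{9}$$

**Proof.** Let $P_k(\lambda)=\prod_{l<k}(1-\alpha_l\lambda)$, so that $g^k=P_k(Q)g^0$. The polynomials $w_i(\lambda)=\prod_{l<i}(\lambda-z_l)$ satisfy

$$w_{2k}=B_kP_k^2,\qquad w_{2k+1}=-\beta_kB_kP_kP_{k+1}.$$

Therefore, using (8),

$$(g^0)^Tw_{2k}(Q)g^0=B_k\|g^k\|_2^2,\qquad (g^0)^Tw_{2k+1}(Q)g^0=0.$$

Now write (5) for the nodes $z_0,\dots,z_{2N-1}$, substitute $Q$ for $\lambda$, and evaluate the quadratic forms of both sides at $g^0$. The terms of odd index vanish and the terms of even index give the sum in (9). The remainder $B_N\psi_NP_N^2$ gives the last term. □

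**Theorem 3.1.** Let $f$ be given by (1), and let $(x^k)$ and $(y^k)$ be generated from the same point by Algorithm 3.1 and by (2), with any $\alpha>0$. Then, for all $N\ge1$,

$$f(x^N)\le f(y^N).$$

If $x^{N-1}\ne x^*$, equality holds if and only if $\alpha_0=\dots=\alpha_{N-1}=\alpha$.

**Proof.** We may assume that $x^{N-1}\ne0$, since otherwise $x^N$ is the minimizer. Take

$$\psi(\lambda)=\frac{(1-\alpha\lambda)^{2N}}{\lambda}.$$

As $y^N=(I-\alpha Q)^NQ^{-1}g^0$, the left side of (9) is $2f(y^N)$.

The function $\psi$ is the sum of $1/\lambda$ and a polynomial of degree $2N-1$. A divided difference of order $2N$ annihilates this polynomial, so (7) yields $B_N\psi_N(\lambda)=1/\lambda$. The last term of (9) is then $(g^N)^TQ^{-1}g^N=2f(x^N)$. We conclude that

$$f(y^N)-f(x^N)=\frac12\sum_{k=0}^{N-1}B_k\,\psi[z_0,\dots,z_{2k}]\,\|g^k\|_2^2. \tag{10}$$

By Lemma 2.1, with $c=1/\alpha$ and $s=1$, every term is nonnegative. If the sum is zero, so is its last term, and the same lemma gives $\beta_0=\dots=\beta_{N-1}=1/\alpha$. Conversely, in that case $x^N=y^N$. □

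The theorem turns every upper bound on the values of (2) into a bound for the Cauchy algorithm, with the stepsize optimized afterwards. If $\xi_1,\dots,\xi_n$ are the coordinates of $x^0-x^*$ in an orthonormal basis of eigenvectors, then

$$f(x^N)-f(x^*)\le\min_{\alpha>0}\ \frac12\sum_{i=1}^n\lambda_i(1-\alpha\lambda_i)^{2N}\xi_i^2.$$

Each eigenvalue enters with its actual weight in the initial error, whereas the classical bound sees only $\lambda_1$ and $\lambda_n$.

Two variants follow by a change of variables. First, the theorem holds when both methods use the same symmetric positive definite preconditioner. Second, suppose that the line search minimizes $(x-x^*)^TQ^p(x-x^*)$, for some real $p$, instead of $f$. Then the comparison holds for this quantity, as we see by applying the theorem to the initial error $Q^{(p-1)/2}(x^0-x^*)$. For $p=2$, this says that the minimal residual iteration never has a larger gradient norm than (2).

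## 4. The comparison in the $l_2$ norm

Passing from Theorem 3.1 to the Euclidean norm by equivalence of norms would cost a factor $\sqrt\kappa$. To avoid it, we use Lemma 3.1 again, now with a double pole.

Fix $N\ge1$ with $x^N\ne0$. Replacing $Q$ by $\alpha Q$ does not change the Cauchy iterates, and both sequences are homogeneous in $x^0$. So we may assume that

$$\alpha=1,\qquad\|g^{N-1}\|_2=1. \tag{11}$$

We write $t_+=\max\{t,0\}$ and

$$E=\|x^N\|_2^2,\quad d=\|x^N\|_Q^2,\quad a=\alpha_{N-1},\quad \delta=\sum_{k<N}(1-\alpha_k),\quad \sigma=\delta+a-1.$$

The number $\delta$ measures how far the sum of the Cauchy stepsizes falls behind the sum of the constant ones.

**Lemma 4.1.** Under (11), there is $K\ge0$ such that

$$\|y^N\|_2^2\ge E-2\delta d+K. \tag{12}$$

Moreover, if $\delta>0$, then

$$K\ge\delta^2+\sigma_+^2+\tfrac43\sigma_+^3. \tag{13}$$

**Proof.** Take $\psi(\lambda)=(1-\lambda)^{2N}/\lambda^2$, so that the left side of (9) is $\|y^N\|_2^2$. We have

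$$\psi(\lambda)=\frac1{\lambda^2}-\frac{2N}{\lambda}+q(\lambda),$$

where $q$ is a monic polynomial of degree $2N-2$. By (7),

$$B_N\psi_N(\lambda)=\frac1\lambda\Big(\frac1\lambda+2\sum_{k<N}\alpha_k-2N\Big)=\frac1{\lambda^2}-\frac{2\delta}\lambda.$$

Hence the last term of (9) is $E-2\delta d$. By Lemma 2.1, with $c=1$ and $s=2$, all terms of the sum in (9) are nonnegative. Keeping only the term $k=N-1$, which we call $K$, we get (12).

The nodes $z_0,\dots,z_{2N-2}$ have product $B_{N-1}/a$, and their reciprocals add up to $2N-2\delta-a$. Thus (7) and (11) give

$$K=B_{N-1}-a(2\delta+a)=\delta^2+B_{N-1}-(1+\sigma)^2.$$

Since $\alpha_k\le e^{\alpha_k-1}$ and $\sigma=\sum_{k<N-1}(1-\alpha_k)$, we have $B_{N-1}\ge e^{2\sigma}$.

If $\delta>0$, then $1+\sigma>0$, and so $e^{2\sigma}\ge(1+\sigma)^2$. If in addition $\sigma\ge0$, the exponential series gives $e^{2\sigma}-(1+\sigma)^2\ge\sigma^2+\frac43\sigma^3$. This proves (13). □

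**Lemma 4.2.** Under (11), every $L\ge\lambda_n$ satisfies $aL>1$ and

$$E\ge\frac dL+\frac{aL}{aL-1}\,d^2. \tag{14}$$

**Proof.** Let $g=g^{N-1}$ and $M=LI-Q$. From (8) we obtain $(x^N)^TQg=0$ and

$$(x^N)^Tg=(g^N)^Tx^{N-1}=(g^N)^T(x^N+ag)=d.$$

Consequently

$$(x^N)^TMx^N=LE-d,\qquad g^TMg=L-\frac1a,\qquad (x^N)^TMg=Ld.$$

As $M$ is positive semidefinite, the Cauchy-Schwarz inequality gives

$$(LE-d)\Big(L-\frac1a\Big)\ge L^2d^2>0.$$

Both factors are nonnegative, hence positive. Solving for $E$ gives (14). □

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, for all $N\ge1$,

$$\|x^N-x^*\|_2\le C\,\|y^N-x^*\|_2,$$

where $C=2/\sqrt3$ if $\alpha\lambda_n\le2$, and $C=\sqrt{\alpha\lambda_n}$ if $\alpha\lambda_n>2$.

**Proof.** We may assume $x^N\ne0$ and (11). If $\delta\le0$, then (12) gives $\|y^N\|_2^2\ge E$, which is more than we claim.

Let $\delta>0$, and set $L=\max\{2,\lambda_n\}$ and $\Delta=2\delta d-K$. In view of (12), we must prove that

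$$\Delta\le\frac E4\ \text{ if }L=2,\qquad \Delta\le\Big(1-\frac1L\Big)E\ \text{ if }L>2.$$

For $L=2$, Lemma 4.2 says that $a>1/2$ and

$$\frac E4\ge\frac d8+\frac{a}{2(2a-1)}\,d^2. \tag{15}$$

*Case 1: $a\ge1$.* Here $\sigma=\delta+(a-1)\ge\delta$ and $\sigma^3\ge3\delta^2(a-1)$. By (13), $K\ge2(2a-1)\delta^2$. Maximizing over $\delta$, we find

$$\Delta\le2\delta d-2(2a-1)\delta^2\le\frac{d^2}{2(2a-1)}.$$

If $L=2$, this is at most $E/4$ by (15). If $L>2$, it is at most $E/2\le(1-1/L)E$, because $E\ge d^2$ by (14).

*Case 2: $a<1$ and $L>2$.* From $K\ge\delta^2$ and (14),

$$\Delta\le d^2\le\Big(1-\frac1{aL}\Big)E\le\Big(1-\frac1L\Big)E.$$

*Case 3: $a<1$ and $L=2$.* Put $u=1-a\in(0,\frac12)$, so that $\sigma=\delta-u$, and let $t=(\frac12-u)d>0$. We add the inequalities

$$\delta^2\ge2(d-t)\delta-(d-t)^2,\qquad \sigma_+^2\ge2t\sigma-t^2$$

and use (13), obtaining

$$\Delta\le2tu+t^2+(d-t)^2=u(1-2u)\,d+\Big(\frac12+2u^2\Big)d^2.$$

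Now $u(1-2u)\le1/8$, and this also implies

$$\frac a{2(2a-1)}=\frac12+\frac{u}{2(1-2u)}\ge\frac12+4u^2.$$

Comparing with (15), we get $\Delta\le E/4$. □

In particular, the choice $\alpha=2/(\lambda_1+\lambda_n)$ gives

$$\|x^N-x^*\|_2\le\frac2{\sqrt3}\Big(\frac{\kappa-1}{\kappa+1}\Big)^N\|x^0-x^*\|_2.$$

In the example of Ref. 10 the factor $(\kappa-1)/(\kappa+1)$ is exceeded at every second iteration. We now see that, on any problem, the remaining iterations make up for such excesses, apart from a single factor $2/\sqrt3$.

## 5. The comparison for the Rayleigh quotient

Let $A\in\mathbb R^{n\times n}$ be any symmetric matrix and let $R(x)=x^TAx/x^Tx$ for $x\ne0$. The gradient of $R$ at $x$ is a positive multiple of $Ax-R(x)x$. An exact line search amounts to minimizing $R$ on the plane spanned by $x$ and $Ax$.

**Algorithm 5.1.** Steepest descent for the Rayleigh quotient

> Data: $x^0\ne0$, $k=0$
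> WHILE $x^k$ is not an eigenvector of $A$
> &emsp; Choose $x^{k+1}\neq0$ minimizing $R$ on $\operatorname{span}\{x^k,Ax^k\}$
> &emsp; $k=k+1$
> END.

If the algorithm stops, the last iterate is repeated. We write $\theta_k=R(x^k)$.

Suppose that step $k$ is performed, and let $\hat A$ be the orthogonal compression of $A$ to the plane used in that step. Its smaller eigenvalue is $\theta_{k+1}$. In this section $\beta_k$ denotes the larger one. Since $\hat Ax^k=Ax^k$, the vector $x^k$ is not an eigenvector of $\hat A$, and hence

$$\theta_{k+1}<\theta_k<\beta_k. \tag{16}$$

Furthermore, $(\hat A-\beta_kI)x^k$ is an eigenvector of $\hat A$ for $\theta_{k+1}$. The scaling of the iterates is irrelevant, so we take

$$x^{k+1}=(A-\beta_kI)x^k. \tag{17}$$

If $N$ steps are performed, we define again $z_{2k}=z_{2k+1}=\beta_k$ and $w_i(\lambda)=\prod_{l<i}(\lambda-z_l)$, for $0\le i\le2N$. For a polynomial $p$, let $\langle p\rangle=(x^0)^Tp(A)x^0$.

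**Lemma 5.1.** For $0\le i\le2N$,

$$\langle\lambda w_i\rangle=\theta_{\lceil i/2\rceil}\langle w_i\rangle. \tag{18}$$

For $0\le k<N$, the number $\mu_k=(\beta_k-\theta_k)\langle w_{2k}\rangle$ is positive, and

$$\langle w_{2k+1}\rangle=-\mu_k,\qquad\langle w_{2k+2}\rangle=(\beta_k-\theta_{k+1})\mu_k. \tag{19}$$

**Proof.** By (17), for every polynomial $p$,

$$\langle pw_{2k}\rangle=(x^k)^Tp(A)x^k,\qquad\langle pw_{2k+1}\rangle=(x^k)^Tp(A)x^{k+1}.$$

For $i=2k$, relation (18) is the definition of $\theta_k$. For $i=2k+1$, it holds because $(A-\theta_{k+1}I)x^{k+1}$ is orthogonal to the plane of step $k$, which contains $x^k$. Positivity of $\mu_k$ follows from (16). Finally, (19) follows from (18) and $w_{i+1}=(\lambda-z_i)w_i$. □

**Theorem 5.1.** Let $A$ be symmetric and let $(x^k)$ be generated by Algorithm 5.1. For every $N\ge1$ and every $c\in\mathbb R$ such that $y=(A-cI)^Nx^0\ne0$,

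$$R(x^N)\le R(y).$$

**Proof.** Suppose first that the algorithm stops at $x^k$ with $k<N$. By (17), $x^0$ is then a combination of eigenvectors whose eigenvalues are among $\theta_k,\beta_0,\dots,\beta_{k-1}$. By (16), none of these is smaller than $\theta_k$. Hence $R(y)\ge\theta_k=R(x^N)$.

Assume now that $N$ steps are performed. Let $\varphi(\lambda)=(\lambda-c)^{2N}$. By (5),

$$\varphi=\sum_{i=0}^{2N}h_iw_i,$$

where $h_i=\varphi[z_0,\dots,z_i]$ for $i<2N$, and $h_{2N}=1$. Set $T_k=\sum_{i\le2k}h_i\langle w_i\rangle$. Using (18) and summing by parts,

$$y^T(A-\theta_NI)y=\sum_{i=0}^{2N}(\theta_{\lceil i/2\rceil}-\theta_N)\,h_i\langle w_i\rangle=\sum_{k=0}^{N-1}(\theta_k-\theta_{k+1})\,T_k.$$

It is therefore enough to prove that $T_k\ge0$ for $k<N$.

For such $k$ and $t\le\theta_k$, define

$$U_k(t)=\Big(\frac{\varphi}{\lambda-t}\Big)[z_0,\dots,z_{2k}],\qquad\text{so that}\qquad U_k'(t)=\Big(\frac{\varphi}{(\lambda-t)^2}\Big)[z_0,\dots,z_{2k}].$$

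By (16), all these nodes are larger than $t$. Lemma 2.1, applied in the variable $\lambda-t$ with $s=1$ and $s=2$, shows that $U_k$ is nonnegative and nondecreasing on $(-\infty,\theta_k]$. We prove by induction that

$$T_k\ge\mu_kU_k(\theta_k). \tag{20}$$

For $k=0$, both sides are equal to $\varphi(\beta_0)\|x^0\|_2^2$. Suppose that (20) holds for some $k\le N-2$. Let $t=\theta_{k+1}$, and let $V$ be the divided difference of $\varphi/(\lambda-t)$ at $z_0,\dots,z_{2k+1}$. By (6),

$$h_{2k+1}=(\beta_k-t)V+U_k(t),\qquad h_{2k+2}=(\beta_{k+1}-t)U_{k+1}(t)+V.$$

By (19), we have $\mu_{k+1}=(\beta_{k+1}-t)(\beta_k-t)\mu_k$ and

$$T_{k+1}-T_k=\mu_k\big((\beta_k-t)h_{2k+2}-h_{2k+1}\big)=\mu_{k+1}U_{k+1}(t)-\mu_kU_k(t).$$

The induction hypothesis and the monotonicity of $U_k$ give $T_k\ge\mu_kU_k(t)$. Thus $T_{k+1}\ge\mu_{k+1}U_{k+1}(\theta_{k+1})$. This proves (20), and hence $T_k\ge0$ for all $k<N$. □

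Replacing $A$ by $-A$ gives the corresponding result for steepest ascent. So, after $N$ steps from a given vector, the Rayleigh quotient of every shifted power iterate lies between those of steepest descent and steepest ascent. No assumption on spectral gaps or on the quality of the starting vector is needed.

## 6. Discussion

We have shown that, on strictly convex quadratics, the best constant stepsize gains nothing over the exact search in objective value. Within the stable range it gains at most a factor $2/\sqrt3$ in Euclidean distance.

It is tempting to prove Theorem 3.1 by replacing the constant steps with exact ones, one at a time. This fails beyond $1/\lambda_n$. Let $1/\lambda_n<\alpha<2/(\lambda_1+\lambda_n)$, and take an initial error for which $\alpha_0<\alpha$ and whose component associated with $\lambda_1$ is nonzero. This component dominates $y^N-x^*$ for large $N$, and $1-\alpha_0\lambda_1>1-\alpha\lambda_1>0$. Making only the first step exact therefore *increases* the final value for large $N$. In (10), by contrast, all the exact steps act together.

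The constant $2/\sqrt3\approx1.1547$ is close to the best one. For

$$Q=\begin{pmatrix}3&0\\0&10\end{pmatrix},\qquad b=0,\qquad x^0=\begin{pmatrix}3\\1\end{pmatrix},\qquad\alpha=\frac15,$$

we find $x^1=\frac1{1243}(2100\ \ {-567})^T$ and $y^1=(6/5\ \ {-1})^T$, so that $\|x^1\|_2/\|y^1\|_2>1.12$.

For long stepsizes, the factor $\sqrt{\alpha\lambda_n}$ in Theorem 4.1 has the correct order. Take $Q=\operatorname{diag}(1,\lambda)$ with $\lambda>2$, $b=0$, $x^0=(1\ \ \lambda^{-3/2})^T$ and $\alpha=1$. The first coordinate of $x^1$ is $(\lambda-1)/(2\lambda)$, while $\|y^1\|_2=(\lambda-1)\lambda^{-3/2}$. Hence $\|x^1\|_2/\|y^1\|_2\ge\sqrt\lambda/2$.

Among lists of $N$ positive stepsizes, the constant ones are the only ones for which Theorem 3.1 holds on all problems. Indeed, a list containing two different values $\gamma$ and $\gamma'$ reaches the minimizer when $Q=\operatorname{diag}(1/\gamma,1/\gamma')$ and $b=0$. The Cauchy algorithm started at $(1\ \ 1)^T$ never does, because each $1/\alpha_k$ lies strictly between the two eigenvalues.

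Theorem 3.1 does not extend to all strongly convex functions with Lipschitz gradient either. Consider

$$f(x)=\tfrac12\|x\|_2^2+\tfrac12(-x_1)_+^2-\tfrac14(x_2-1)_+^2,\qquad x^0=(1\ \ 3)^T.$$

With $\alpha=1$ we get $y^1=(0\ \ 1)^T$ and $y^2=0$, the minimizer. The exact search gives $x^1=(-1/3\ \ 1/3)^T$. The gradient there is $(-2/3\ \ 1/3)^T$, which is not parallel to $x^1$. So $x^2\ne0$ and $f(x^2)>f(y^2)$.

We leave two questions unanswered. What is the best constant in (4), between $1.12$ and $2/\sqrt3$? And how much of these comparisons remains true when conjugate gradients, restarted every $s$ iterations, are compared with stepsizes of period $s\ge2$? Lemma 2.1 depends on the polynomial having a single zero of high multiplicity, so the second question needs a different argument.
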